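\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Of}{{\Omega_f}}
\newcommand{\Op}{{\Omega_p}}
\newcommand{\dt}{\delta t}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\widetilde{\mathcal{W}}}
\newcommand{\cB}{\widetilde{\mathcal{B}}}
\newcommand{\ox}{\overline{\bm{x}}}
\newcommand{\oy}{\overline{\bm{y}}}

\begin{document}

\begin{frontmatter}

\title{Schur complement conditioning for a 3D fluid - 2D plate interaction system:
a short proof for compatible discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a Stokes fluid is coupled to a Kirchhoff plate by a Lagrange multiplier, each time
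step reduces to a Schur complement equation for the pressure and the interface traction.
Besabe and Lee recently bounded the condition number of this equation, with and without a
preconditioner. We give a short proof of both bounds on quasi-uniform meshes, assuming a
stable Stokes pair and an explicit compatibility condition on the plate mesh and the
multiplier space. The proof estimates the quadratic form of the Schur complement directly,
using three test functions. It needs no fractional Sobolev norms, no singular value
estimates and no inf-sup theorem for the coupled problem. The conclusions also extend to
every discretization that satisfies the inf-sup condition on which the original proof
rests. Without some such hypothesis the matrix can be singular. The argument improves the
unpreconditioned bound by the fourth power of the fluid mesh size: for equal mesh sizes $h$
and a time step at most $h$, it gives $O(h^{-3})$ in place of $O(h^{-7})$.
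\end{abstract}

\begin{keyword}
Fluid-structure interaction \sep Lagrange multipliers \sep Kirchhoff plate \sep
Schur complement \sep Condition number
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In many fluid-structure interaction (FSI) problems, the structure is thin enough to be
treated as a plate that forms part of the boundary of the fluid. If the kinematic condition
on the plate is imposed by a Lagrange multiplier, then the velocity and the displacement
can be eliminated at each time step. What remains is a Schur complement equation for the
pressure and the multiplier. Its condition number enters the standard convergence bounds
for Krylov solvers.

The analysis of boundary multipliers goes back to Babu\v{s}ka \cite{Babuska}, who required
the multiplier mesh to be sufficiently coarse. Local stability conditions in mesh-dependent
norms were given in \cite{Pitkaranta}, and boundary stresses in incompressible flow were
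treated in \cite{GH}. For a fluid and a solid of the same dimension, de Castro, Lee and
Wiecek \cite{dCLW} introduced a Schur complement method and studied its conditioning. They
proved a discrete inf-sup condition for a stable Stokes pair and a coarse multiplier mesh,
by means of auxiliary Stokes problems and their regularity.

For a 3D fluid and a 2D plate, Besabe and Lee \cite{BL} wrote the Schur complement as
$\cS=\cB\cW^{-1}\cB^T$. Their main results are a bound for $\kappa(\cS)$ in terms of the
two mesh sizes and the time step \cite[Theorem~4.3]{BL}, and a bound for the system
preconditioned by $\cB\cB^T$ \cite[Theorem~4.4]{BL}. They derive the first from the
inequality $\kappa(\cS)\le\kappa(\cB)^2\kappa(\cW)$. This route requires the extreme
eigenvalues of $\cW$ and the extreme singular values of $\cB$. The smallest singular value
is estimated through a coupled inf-sup condition in $L^2\times H^{-1/2}$, for whose proof
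the reader is asked to adapt \cite[Theorem~4.1]{BL0}. We know of no other proof of this
bound.

Here we estimate the quadratic form of $\cS$ directly. The upper bound is a scaling
argument. For the lower bound, an interior velocity controls the mean-free pressure, a
velocity supported in one layer of elements controls the multiplier, and a sum of hat
functions on the plate controls the mean pressure. The last two functions are crude, but
the loss they cause is affordable, and they make fractional norms and auxiliary boundary
value problems unnecessary. The result is smaller than the bound of \cite{BL} by a factor
$h_f^4$, where $h_f$ is the fluid mesh size. It holds on quasi-uniform meshes under the
explicit assumptions (A1)--(A2) of Sec.~\ref{sec:discrete}, and no result of
\cite{dCLW,BL,BL0} is used. It also holds whenever the inf-sup condition of \cite{BL} does,
so every case covered by the original proof is included.

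The individual tools are known. The variational formula for $\cS$ is classical \cite{BBF},
and Park \cite[Remark~4.5]{Park} stresses the benefit of estimating the constraint and the
energy together. The separation into mean-free pressure, multiplier and a constant appears,
for the spatially continuous problem, in \cite[Lemma~3.1]{BL0}. Treating several constraints
one after another is standard \cite{GS,HW}, as is weighting a polynomial by a bubble
function \cite{Verfurth}. Our proof of the preconditioned estimate is the Rayleigh quotient
argument of \cite{BL} in condensed form.

Sec.~\ref{sec:gov} recalls the model, and Sec.~\ref{sec:discrete} describes the
discretization, the hypotheses and the Schur complement. The estimates are proved in
Sec.~\ref{sec:cond} and summarized in Sec.~\ref{sec:concl}.

\section{Governing Equations}\label{sec:gov}

Let $\Of\subset\mathbb{R}^3$ be a bounded, connected Lipschitz polyhedron. The plate $\Op$
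is a relatively open Lipschitz polygon in one face of $\partial\Of$, so the outward unit
normal $\bm n$ is constant on $\Op$. The rigid wall is
$S=\partial\Of\setminus\overline{\Omega}_p$. In the model of \cite{BL}, the velocity
$\bm u$, the pressure $p$, the displacement $w$ and the bending variable $z$ satisfy
\begin{align*}
&\rho_f\partial_t\bm u-2\nu_f\nabla\cdot D(\bm u)+\nabla p=\bm f,\qquad
 \nabla\cdot\bm u=0 &&\text{in }\Of,\\
&\rho_p\partial_{tt}w+\rho\,\partial_{tt}z-\Delta z=-\bm g\cdot\bm n,\qquad
 z=-\Delta w,\qquad \bm u=\partial_tw\,\bm n &&\text{in }\Op,
\end{align*}
with $\bm u=\bm 0$ on $S$, $w=z=0$ on $\partial\Op$, and given initial data. Here
$D(\bm u)$ is the symmetric gradient and $\bm g=(2\nu_fD(\bm u)-p\bm I)\bm n$ is the
traction, which serves as the multiplier. The parameters $\rho_f,\nu_f,\rho_p>0$ and
$\rho\ge0$ are fixed. We write $(\cdot,\cdot)_\gamma$, $\norm{\cdot}_\gamma$ and
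$\norm{\cdot}_{1,\gamma}$ for the $L^2$ inner product, the $L^2$ norm and the $H^1$ norm
on $\gamma$.

\section{Fully discrete problem}\label{sec:discrete}

We take quasi-uniform, shape regular simplicial meshes of $\Of$ and $\Op$, of sizes $h_f$
and $h_p$, such that $\overline{\Omega}_p$ is a union of faces of the fluid mesh. All spaces
are Lagrange finite element spaces of fixed degrees, with their nodal bases.
\begin{itemize}
\item The fluid mesh carries the space $\bm U_h$ of continuous velocities of degree $k_u$
that vanish on $S$, and the pressure space $Q_h$.
\item The plate mesh carries the displacement space $W_h\subset H^1_0(\Op)$, and the space
$\bm G_h$ of $\mathbb{R}^3$-valued multipliers of degree $k_g$.
\end{itemize}
The spaces $Q_h$ and $\bm G_h$ may be continuous or discontinuous, and they contain the
constants. An overline denotes a coefficient vector, and $|\cdot|$ is the Euclidean norm.

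The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $h_f$, $h_p$, the time
step $\dt>0$ and the functions involved. We write $A\simeq B$ if
$A\lesssim B\lesssim A$. In particular, $h_f,h_p\lesssim1$.

Let dots denote backward difference quotients in time. One step of the scheme determines
$(\bm u_h,p_h,w_h,z_h,\bm g_h)\in\bm U_h\times Q_h\times W_h\times W_h\times\bm G_h$ from
\begin{equation}\label{eq:scheme}
\begin{aligned}
&\rho_f(\dot{\bm u}_h,\bm v)_\Of+2\nu_f(D(\bm u_h),D(\bm v))_\Of
 -(p_h,\nabla\cdot\bm v)_\Of-(\bm g_h,\bm v)_\Op=(\bm f,\bm v)_\Of,\\
&(\rho_p\ddot w_h+\rho\ddot z_h,\eta)_\Op+(\nabla z_h,\nabla\eta)_\Op
 +(\bm g_h,\eta\bm n)_\Op=0,\\
&(z_h,\varphi)_\Op=(\nabla w_h,\nabla\varphi)_\Op,\qquad
 (q,\nabla\cdot\bm u_h)_\Of=0,\qquad
 (\bm\lambda,\dot w_h\bm n-\bm u_h)_\Op=0,
\end{aligned}
\end{equation}
for all $(\bm v,q,\eta,\varphi,\bm\lambda)$ in the same product space. For
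$\bm x=(\bm v,\eta)\in\bm U_h\times W_h$ and $\bm y=(q,\bm\lambda)\in Q_h\times\bm G_h$,
we put
\begin{gather*}
\norm{\bm x}_0^2=\norm{\bm v}_\Of^2+\norm{\eta}_\Op^2,\qquad
\norm{\bm x}_1^2=\norm{\bm v}_{1,\Of}^2+\norm{\eta}_{1,\Op}^2,\qquad
\norm{\bm y}_0^2=\norm{q}_\Of^2+\norm{\bm\lambda}_\Op^2,\\
b(\bm x,\bm y)=(q,\nabla\cdot\bm v)_\Of+(\bm\lambda,\bm v+\eta\bm n)_\Op,\qquad
s(\bm y)=\max_{\bm x\ne\bm 0}\frac{b(\bm x,\bm y)}{\norm{\bm x}_1}.
\end{gather*}
The form $b$ differs from the one in \cite{BL} only by the sign of $\bm v$, which does not
affect $s$. We use the following assumptions.
\begin{itemize}
\item[(A1)] The velocity and pressure spaces form a stable Stokes pair: every $q\in Q_h$
with mean zero satisfies
\[
\norm{q}_\Of\lesssim\max_{\bm 0\ne\bm v\in\bm U_h\cap H^1_0(\Of)^3}
\frac{(q,\nabla\cdot\bm v)_\Of}{\norm{\bm v}_{1,\Of}}.
\]
\item[(A2)] One of the following holds.
\begin{itemize}
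\item[(a)] The two meshes match on $\Op$, the multipliers are continuous with $k_g<k_u$,
and every plate triangle has a vertex interior to $\Op$.
\item[(b)] The plate mesh has an interior vertex and $h_p\ge K_0h_f$, where $K_0\ge1$ is the
constant fixed in the proof of Lemma~\ref{lem:B}.
\end{itemize}
\end{itemize}
Taylor--Hood elements satisfy (A1) if every tetrahedron has an interior vertex
\cite{Boffi}. Case (a) allows the quadratic velocities and continuous linear multipliers
used in the experiments of \cite{BL}. Case (b) is a mesh ratio condition of the kind used in
\cite{Babuska,dCLW}.

So that no generality is lost, we also admit, as an alternative to (A1)--(A2), the
condition on which the proof in \cite{BL} is based (Lemma~3.1 there):
\begin{equation}\label{eq:I}
\norm{q}_\Of+\norm{\bm\lambda}_{-1/2,\Op}\lesssim s(\bm y)
\qquad\text{for all }\bm y\in Q_h\times\bm G_h. \tag{I}
\end{equation}

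\begin{remark}
The statements in \cite{BL} list no compatibility hypothesis, but one is needed. Let
$\bm t$ be a unit vector tangent to the plate. For $\bm y=(0,\phi\bm t)$ we have
$b(\bm x,\bm y)=(\phi,\bm v\cdot\bm t)_\Op$. The scalar multipliers $\phi$ form a space of
dimension $\simeq h_p^{-2}$, and the traces $\bm v\cdot\bm t$ form one of dimension
$\lesssim h_f^{-2}$. If $h_p/h_f$ is small enough, then $s(\bm y)=0$ for some
$\bm y\ne\bm 0$. In that case \eqref{eq:I} fails and the matrix $\cS$ below is singular.
Hence \eqref{eq:I}, like (A2), implies
\begin{equation}\label{eq:ratio}
h_f\lesssim h_p.
\end{equation}
\end{remark}

\subsection{Schur complement system}

Let $\cM_p$ and $\cK_p$ be the mass and stiffness matrices of $W_h$, and let
$\mathcal W_f$ be the matrix of the quadratic form
$\rho_f\norm{\bm v}_\Of^2+2\nu_f\dt\norm{D(\bm v)}_\Of^2$ on $\bm U_h$. The matrices
$\cW$ and $\cB$ of \cite{BL} are given by
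\[
\cW=\begin{bmatrix}\mathcal W_f&\bm 0\\ \bm 0&\cW_p\end{bmatrix},\qquad
\cW_p=\rho_p\cM_p+\rho\cK_p+(\dt)^2\cK_p\cM_p^{-1}\cK_p,\qquad
\oy^T\cB\,\ox=b(\bm x,\bm y).
\]
Eliminate $z_h$ from \eqref{eq:scheme}, and take $\bm x=(-\bm u_h,w_h/\dt)$ and
$\bm y=\dt\,(p_h,\bm g_h)$ as unknowns. The scheme becomes $\cW\ox+\cB^T\oy=\bm r_1$,
$\cB\ox=\bm r_2$, with known right-hand sides. The equation for $\oy$ therefore has the
matrix
\[
\cS=\cB\cW^{-1}\cB^T.
\]
Since $\cW$ is symmetric positive definite, the Cauchy--Schwarz inequality in the
$\cW$-inner product, with its case of equality, gives
\begin{equation}\label{eq:var}
\oy^T\cS\,\oy=\max_{\bm x\ne\bm 0}\frac{b(\bm x,\bm y)^2}{\ox^T\cW\ox}.
\end{equation}

\section{Conditioning of the Schur complement matrix}\label{sec:cond}

For a matrix with positive eigenvalues, $\kappa$ denotes the ratio of the largest to the
smallest. Once the constants inside the maximum and the minimum are absorbed,
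\cite[Theorem~4.3]{BL} reads $\kappa(\cS)\lesssim R_WR_B$, where
\begin{align*}
R_W&=\frac{\max\{h_f^3+\dt\,h_f^3+\dt\,h_f,\;h_p^2+1+(\dt)^2(h_p^2+1+h_p^{-2})\}}
{\min\{(1+\dt)h_f^3,\;(1+(\dt)^2)h_p^2\}},\\
R_B&=\frac{(h_f+1)(h_f^3+h_p^2)}{\min\{h_f^3,h_p^2\}\min\{h_f^3,h_p^3\}}.
\end{align*}
Keeping the second entry of the maximum and the first entry of each minimum, we see that
\begin{equation}\label{eq:compare}
R_W\ge\tau h_f^{-3},\qquad R_B\ge h_p^2h_f^{-6},\qquad\text{where}\quad
\tau=\frac{1+(\dt)^2h_p^{-2}}{1+\dt}.
\end{equation}

We need three textbook facts; see \cite{BS,QV}.
\begin{enumerate}
\item A finite element function $f$ of bounded degree on a $d$-dimensional quasi-uniform
mesh of size $h$ satisfies
\begin{equation}\label{eq:scale}
\norm{f}^2\simeq h^d|\overline f|^2,\qquad\text{and}\qquad
\norm{f}_1\lesssim h^{-1}\norm{f}\quad\text{if $f$ is continuous}.
\end{equation}
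Applying this to $\bm v\in\bm U_h$ with $d=3$, and to its trace with $d=2$, gives
\begin{equation}\label{eq:trace}
\norm{\bm v}_\Op\lesssim h_f^{-1/2}\norm{\bm v}_\Of,\quad
\text{with $\simeq$ if $\bm v$ vanishes at all nodes outside $\Op$}.
\end{equation}
\item The Korn and Poincar\'e inequalities give
$\norm{\bm v}_\Of\lesssim\norm{D(\bm v)}_\Of$ on $\bm U_h$ and
$\norm{\eta}_\Op\lesssim\norm{\nabla\eta}_\Op$ on $W_h$.
\item By quasi-interpolation \cite{SZ} on the faces of the fluid mesh, for each
$\bm\psi\in H^1_0(\Op)^3$ there is $\bm v\in\bm U_h$ with
\begin{equation}\label{eq:approx}
\norm{\bm\psi-\bm v}_\Op\lesssim h_f\norm{\bm\psi}_{1,\Op}.
\end{equation}
This is used only in case (b) of (A2).
\end{enumerate}

The first lemma concerns the denominator in \eqref{eq:var}.

\begin{lemma}\label{lem:W}
For all $\bm x\in\bm U_h\times W_h$,
\[
(1+\dt)\norm{\bm x}_0^2\lesssim\ox^T\cW\ox\lesssim(1+(\dt)^2h_p^{-2})\norm{\bm x}_1^2.
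\]
\end{lemma}

\begin{proof}
We have $1+\dt\lesssim1+(\dt)^2\lesssim1+(\dt)^2h_p^{-2}$. For the fluid block, the claim
thus follows from Korn's inequality. For the plate block, use an $L^2$-orthonormal basis of
eigenfunctions of the discrete Laplacian $\cM_p^{-1}\cK_p$. Its eigenvalues satisfy
$1\lesssim\xi\lesssim h_p^{-2}$, by Poincar\'e's inequality and \eqref{eq:scale}. In this
basis, $\norm{\eta}_\Op^2$ and $\norm{\eta}_{1,\Op}^2$ are diagonal with entries $1$ and
$1+\xi$. The form of $\cW_p$ is diagonal as well, and its entries satisfy
\[
1+(\dt)^2\lesssim\rho_p+\rho\xi+(\dt)^2\xi^2\lesssim(1+(\dt)^2h_p^{-2})(1+\xi).\qedhere
\]
\end{proof}

The second lemma supplies the three test functions for the numerator.

\begin{lemma}\label{lem:B}
Assume (A1)--(A2), or else \eqref{eq:I}. Then
$\norm{\bm y}_0\lesssim h_f^{-1/2}s(\bm y)$ for all $\bm y\in Q_h\times\bm G_h$.
\end{lemma}

\begin{proof}
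Assume (A1)--(A2) and write $s=s(\bm y)$. Let $m$ be the mean of $q$, and put $q_0=q-m$ and
$\bm\mu=\bm\lambda+m\bm n\in\bm G_h$. By the divergence theorem,
\begin{equation}\label{eq:split}
b(\bm x,\bm y)=(q_0,\nabla\cdot\bm v)_\Of+(\bm\mu,\bm v+\eta\bm n)_\Op-m\int_\Op\eta.
\end{equation}
It suffices to bound $q_0$, $\bm\mu$ and $m$. Let $\theta\in W_h$ be the sum of the
piecewise linear hat functions at the interior vertices of the plate mesh.

\emph{The mean-free pressure.} Take $\eta=0$ and $\bm v\in\bm U_h\cap H^1_0(\Of)^3$ in
\eqref{eq:split}. Then (A1) gives $\norm{q_0}_\Of\lesssim s$.

\emph{The multiplier.} In case (a), let $\omega=\theta$. In case (b), let $\omega$ be the
product of the barycentric coordinates on each plate triangle. In both cases
$0\le\omega\le1$, and $\omega\bm\mu$ is a continuous piecewise polynomial that vanishes on
$\partial\Op$. On the reference triangle, $\omega$ is one of finitely many nonzero
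nonnegative polynomials. Equivalence of norms therefore gives
$(\bm\mu,\omega\bm\mu)_\Op\ge c_0\norm{\bm\mu}_\Op^2$ with a fixed $c_0>0$.

In case (a), $\omega\bm\mu$ is itself the trace of some $\bm v\in\bm U_h$. In case (b),
\eqref{eq:approx} and \eqref{eq:scale} give $\bm v\in\bm U_h$ with
$\norm{\omega\bm\mu-\bm v}_\Op\le C_0(h_f/h_p)\norm{\bm\mu}_\Op$, and we fix
$K_0=\max\{1,2C_0/c_0\}$. Either way,
\[
(\bm\mu,\bm v)_\Op\ge\tfrac12c_0\norm{\bm\mu}_\Op^2,\qquad
\norm{\bm v}_\Op\lesssim\norm{\bm\mu}_\Op.
\]
Set the nodal values of $\bm v$ outside $\Op$ to zero, which leaves its trace unchanged.
Then $\norm{\bm v}_{1,\Of}\lesssim h_f^{-1/2}\norm{\bm\mu}_\Op$ by \eqref{eq:scale} and
\eqref{eq:trace}. Testing \eqref{eq:split} with $(\bm v,0)$ yields
\[
\norm{\bm\mu}_\Op^2\lesssim(s+\norm{q_0}_\Of)\norm{\bm v}_{1,\Of}
\lesssim h_f^{-1/2}s\,\norm{\bm\mu}_\Op,
\]
so $\norm{\bm\mu}_\Op\lesssim h_f^{-1/2}s$.

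\emph{The mean pressure.} We have $0\le\theta\le1$ and $|\nabla\theta|\lesssim h_p^{-1}$,
and $\theta=1$ outside a boundary strip of area $O(h_p)$. Hence
$\norm{\theta}_{1,\Op}\lesssim h_p^{-1/2}$. Since there is at least one interior vertex,
also $\int_\Op\theta\ge\max\{|\Op|-Ch_p,\,ch_p^2\}\gtrsim1$. Testing \eqref{eq:split} with
$(\bm 0,\theta)$ and using \eqref{eq:ratio}, we get
\[
|m|\lesssim h_p^{-1/2}s+\norm{\bm\mu}_\Op\lesssim h_f^{-1/2}s.
\]
This proves the lemma under (A1)--(A2).

If \eqref{eq:I} is assumed instead, the claim is immediate from \eqref{eq:ratio} and the
standard inverse inequality
$\norm{\bm\lambda}_\Op\lesssim h_p^{-1/2}\norm{\bm\lambda}_{-1/2,\Op}$ on $\bm G_h$
\cite{DFGHS}.
\end{proof}

Inserting the two lemmas into \eqref{eq:var} gives the main estimate.

\begin{theorem}\label{thm:S}
In the setting of Sec.~\ref{sec:discrete}, assume (A1)--(A2), or else \eqref{eq:I}. Then
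$\cS$ is positive definite and, for every $\dt>0$,
\[
\kappa(\cS)\lesssim\frac{h_p^2+(\dt)^2}{(1+\dt)\,h_f^5}\le h_f^4\,R_WR_B.
\]
In particular, $\kappa(\cS)\lesssim R_WR_B$, which is \cite[Theorem~4.3]{BL}.
\end{theorem}

\begin{proof}
By \eqref{eq:scale}, \eqref{eq:trace} and \eqref{eq:ratio},
\[
|b(\bm x,\bm y)|\lesssim
\bigl(h_f^{-1}\norm{q}_\Of+h_f^{-1/2}\norm{\bm\lambda}_\Op\bigr)\norm{\bm x}_0
\lesssim h_ph_f^{-1/2}\,|\oy|\,\norm{\bm x}_0.
\]
By Lemma~\ref{lem:B}, \eqref{eq:scale} and \eqref{eq:ratio}, we also have
$s(\bm y)^2\gtrsim h_f\norm{\bm y}_0^2\gtrsim h_f^4|\oy|^2$. Thus \eqref{eq:var} and
Lemma~\ref{lem:W} give
\[
\frac{h_f^4}{1+(\dt)^2h_p^{-2}}\,|\oy|^2\lesssim\oy^T\cS\,\oy
\lesssim\frac{h_p^2}{(1+\dt)\,h_f}\,|\oy|^2.
\]
The quotient of the two bounds is $\tau h_p^2h_f^{-5}$, which is the asserted expression.
It is at most $h_f^4R_WR_B$ by \eqref{eq:compare}.
\end{proof}

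Finally, we recover \cite[Theorem~4.4]{BL}, together with the estimate
$\kappa(\cW)\lesssim R_W$ that accompanies it.

\begin{theorem}\label{thm:prec}
Under the hypotheses of Theorem~\ref{thm:S}, the matrix $\cM=\cB\cB^T$ is positive definite
and
\[
\kappa(\cM^{-1}\cS)\le\kappa(\cW)\lesssim\tau h_f^{-3}\le R_W.
\]
\end{theorem}

\begin{proof}
Evaluating the quadratic form of $\cW^{-1}$ at $\cB^T\oy$ gives
\[
\lambda_{\max}(\cW)^{-1}\,\oy^T\cM\oy\le\oy^T\cS\,\oy
\le\lambda_{\min}(\cW)^{-1}\,\oy^T\cM\oy.
\]
Since $\cS$ is positive definite, so is $\cM$, and the first inequality follows. The second
follows from Lemma~\ref{lem:W}, because $\norm{\bm x}_0^2\gtrsim h_f^3|\ox|^2$ and
$\norm{\bm x}_1^2\lesssim|\ox|^2$ by \eqref{eq:scale} and \eqref{eq:ratio}. The third is
part of \eqref{eq:compare}.
\end{proof}

\begin{remark}
For $\mathbb P_2$--$\mathbb P_1$ Taylor--Hood elements, the bound of \cite{BL} can be reached
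without quoting even the Stokes stability theorem behind (A1). Assume (A2) and that every
tetrahedron has an interior vertex. Following Bercovier and Pironneau \cite{BP}, take
\[
\bm v=-\sum_{[a,a']}\bigl(q(a')-q(a)\bigr)\,\phi_a\phi_{a'}\,(a'-a)
\in\bm U_h\cap H^1_0(\Of)^3,
\]
where $\phi_a$ is the hat function at the vertex $a$ and the sum runs over the fluid edges
with an interior endpoint. Then $\norm{\bm v}_{1,\Of}\lesssim h_f\norm{\nabla q}_\Of$. Every
tetrahedron has three such edges meeting at one vertex, so
\[
(q,\nabla\cdot\bm v)_\Of=-(\nabla q,\bm v)_\Of
=\sum_{[a,a']}\bigl(q(a')-q(a)\bigr)^2\int_\Of\phi_a\phi_{a'}
\gtrsim h_f^2\norm{\nabla q}_\Of^2.
\]
By Poincar\'e's inequality, $\norm{q_0}_\Of\lesssim s/h_f$. The rest of the proof of
Lemma~\ref{lem:B} applies with $s/h_f$ in place of $s$, and we still obtain
$\kappa(\cS)\lesssim h_f^2R_WR_B$.
\end{remark}

\section{Conclusions}\label{sec:concl}

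The conditioning estimates of Besabe and Lee follow from the variational formula for the
Schur complement, scaling, and three test functions. This holds on quasi-uniform meshes,
under (A1)--(A2) or under the inf-sup condition used in their proof. For $h_f=h_p=h$ and
$\dt\le h$, the argument gives $\kappa(\cS)=O(h^{-3})$ in place of $O(h^{-7})$. The bound for
the preconditioned system has the same order, so the gain from preconditioning observed in
\cite{BL} is not explained by comparing these upper bounds. We do not claim that either
bound is sharp.

\end{document}
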